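# Learning From a Teacher Who Learned From Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistently ignorant teacher answers "?" only when what it knows leaves the answer open. We ask whether such a teacher can be learned in time polynomial in the number of examples *it* has seen. Suppose the teacher has seen $m$ random examples of a halfspace, drawn from an arbitrary distribution on integer points in $d$ dimensions. The region it can classify may have exponentially many facets and no interior. Nevertheless, examples from the same distribution and membership queries at rational points suffice to learn it in polynomial time. The algorithm works by recovering the teacher's own examples. After $M$ draws, the recovered examples account for all but an expected $O(md/M)$ fraction of the teacher's answers, and this rate of recovery is optimal. On the negative side, if one-way functions exist, no polynomial-time learner succeeds when examples and queries are confined to the boolean cube.

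> *"I have but one lamp by which my feet are guided, and that is the lamp of experience."*
> – attributed to Patrick Henry (1736–1799)

## 1 Introduction

Frazier, Goldman, Mishra and Pitt [6] studied teachers who label instances 0, 1 or "?", and who never answer "?" when the label follows from their other answers and the concept class. The resulting ternary functions are called *blurry concepts*. Each is the *agreement*, or unanimous vote, of a set of ordinary concepts, and the learner in [6] is allowed time polynomial in the size of that set. But a common reason for a teacher to be ignorant is that it has seen only so many examples. Its knowledge then has a short description, even if the smallest committee with the same opinions is enormous. Can a student acquire this knowledge with an effort polynomial in the teacher's own?

This paper (1) formulates that question, which to our knowledge has not been studied; (2) answers it affirmatively for halfspaces, under every distribution; and (3) proves two limits on how far the answer can be improved.

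**The Model of a Trained Teacher:** Let $\mathcal C$ be a concept class. Let $S$, the teacher's *evidence*, be a finite set of labeled examples consistent with some concept in $\mathcal C$.

**Definition 1** *For $b\in\{0,1\}$, let $\mathrm{Teach}_S(x)=b$ if every concept in $\mathcal C$ consistent with $S$ gives $x$ the label $b$. If these concepts disagree on $x$, let $\mathrm{Teach}_S(x)=\,?$.*

Thus $\mathrm{Teach}_S$ is the agreement of the version space of $S$, and so it is a blurry concept. Over a finite domain every blurry concept arises this way: let $S$ consist of all the instances it classifies. What we change is the measure of size, which is now $|S|$.

Our main subject is the class of halfspaces $\{x:\langle a,x\rangle\ge\theta\}$, including the two constant concepts. Let $D$ be an arbitrary distribution on $X=\{-B,\dots,B\}^d$, and let $c$ be an arbitrary halfspace.

**Definition 2** *A* randomly trained teacher *is $\mathrm{Teach}_S$, where $S$ consists of $m$ independent draws from $D$ labeled by $c$. The error of a ternary hypothesis $f$ is $\mathrm{err}(f)=\Pr_{x\sim D}[f(x)\ne\mathrm{Teach}_S(x)]$.*

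The learner knows $d$, $m$ and $B$, but not $D$, $c$ or $S$. It receives fresh draws from $D$ labeled by $\mathrm{Teach}_S$, and it may ask for the value of $\mathrm{Teach}_S$ at any rational point. Probabilities include the draw of $S$. As in [6], classifying an instance that the teacher cannot classify counts as an error.

**A Geometric Formulation:** Write $\hat x=(x,1)$. The *signed vector* of an example $x$ is $\hat x$ if it is positive and $-\hat x$ if it is negative. Let $v_1,\dots,v_m$ be the signed vectors of the evidence, and let $K$ be the cone of their nonnegative combinations.

**Lemma 1** *The cone $K$ contains no line. Moreover, $\mathrm{Teach}_S(x)=1$ if and only if $\hat x\in K$, and $\mathrm{Teach}_S(x)=0$ if and only if $-\hat x\in K$.*

**Proof:** A finite labeled set is consistent with a halfspace exactly when some linear functional is strictly positive on all its signed vectors. By Gordan's theorem [21], this holds exactly when no nontrivial nonnegative combination of those vectors is zero. Hence $K$ contains no line.

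The teacher answers 1 on $x$ exactly when adding $x$ as a negative example destroys consistency, that is, when some nontrivial nonnegative combination $\sum\lambda_iv_i+\mu(-\hat x)$ is zero. Since $S$ is consistent we must have $\mu>0$, so this says that $\hat x\in K$. The answer 0 is symmetric. □

For example, after seeing the $2d$ positive examples $\pm e_i$, the teacher's positive region is a polytope with $2^d$ facets. Expressing this teacher as an agreement takes at least $2^d$ halfspaces.

**General technique:** Given an interior point of $K$, standard oracle methods can find generators of $K$ [10]. Under an arbitrary distribution, however, every classified example may lie on the boundary of $K$. If a positive example is the midpoint of two evidence points, for instance, the learner may be unable to find the segment between them by queries.

We use the remaining examples, including those labeled "?", to suggest directions in which to move. Suppose an evidence point helps to classify a given instance. Then it has fallen into a set determined by that instance and the *rest* of the evidence. Fresh examples fall into this set too, and membership queries can pick them out. With high probability they span the missing point.

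**Positive results:** A randomly trained teacher for halfspaces is learnable in time polynomial in $d$, $m$, $\log B$, $1/\epsilon$ and $1/\delta$ (Theorem 6 and Corollary 7). No margin, general position or interior point is assumed. The hypothesis is itself a consistently ignorant teacher, and with high probability its evidence is a subset of $S$. As a warm-up we treat boxes, where measuring size by evidence removes the factor $9^d$ from the bound in [6].

**Negative results:** The number of examples our algorithm uses to recover the evidence is optimal up to a constant factor (Theorem 8). This bound is unconditional. If one-way functions exist, fractional queries are also necessary, whatever form the hypothesis takes (Theorem 10).

## 2 Related Work

Version spaces are due to Mitchell [19], and their connection with agreements is noted in [6]. Haussler [13] showed that their boundary sets can be exponentially large. Hirsh, Mishra and Pitt [15] avoid this by storing the examples and classifying through consistency tests. The function $\mathrm{Teach}_S$ is a reliable classifier in the sense of Rivest and Sloan [20], and it is the consistent selective strategy of El-Yaniv and Wiener [5]. Lemma 1 is the standard linear programming description of that strategy. In these works the algorithm holds $S$. Here $S$ is hidden and the classifier is the target.

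When $c\equiv1$, our target is a polytope given by its vertices. Kupavskii [16] bounded the VC-dimension of this class by $O(d^2m\log m)$. Long and Warmuth [18] showed that predicting it without queries is as hard as predicting any class that can be evaluated in polynomial time. Kwek and Pitt [17] and Goldberg and Kwek [8] learn polytopes with membership queries, but their bounds grow with the number of facets. The methods of Grötschel, Lovász and Schrijver [10] avoid that dependence, but they need an interior point to make use of a membership oracle. For the convex hull of a random sample, our result needs neither few facets nor an interior point.

Several of our tools are borrowed. Finding a facet from nearby boundary probes appears in [3, 8, 17], and walking to an extreme ray is the usual constructive proof of Carathéodory's theorem [10, 21]. Our probability estimates are leave-one-out arguments in the style of [7, 14]. The new step is Lemma 3, which shows that such an argument exposes a whole face of $K$. Our hardness proof starts from the encoding of circuits by linear programs [4, 18].

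Goldberg and Kwek [8] treat the precision of queries as a resource. Hanneke et al. [11] show that queries off the boolean cube matter for learning a single halfspace from positive examples with one-sided error. Recovery of training data has also been studied as an attack on privacy, for example by an adversary who knows all but one of the training points [1]. Our learner is told none of them.

## 3 Positive Results for Learning Trained Teachers

We begin with boxes, where the evidence may be arbitrary. We then prove the probabilistic lemma behind the halfspace algorithm, and finally give the algorithm itself.

### 3.1 Learning a Teacher of Boxes

The following argument is the algorithm LearnBPQ of [6], run toward the origin instead of away from it. As in [6], we assume access to a positive example.

**Theorem 2** *Let $\mathcal C$ be the class of closed axis-parallel boxes in $\mathbb R^d$, and let $|S|\le m$. Given one positive example, $\mathrm{Teach}_S$ is PAC learnable with membership queries in time polynomial in $d$, $m$, $1/\epsilon$ and $\log(1/\delta)$.*

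**Proof:** Put the origin at the given example. The positive region is the bounding box $A$ of the positive evidence. A point $x$ is negative exactly when the bounding box of $A\cup\{x\}$ contains some negative evidence point $s$. For a given $s$, this says that $x_i\ge s_i$ in each coordinate where $s$ lies above $A$, and $x_i\le s_i$ in each coordinate where $s$ lies below $A$. Call this set $O_s$.

Let $x\wedge y$ be the coordinatewise median of $x$, $y$ and $0$, and let $\mathrm{up}(x)=\{y:x\wedge y=x\}$. Each $O_s$ is closed under $\wedge$, and $x\in O_s$ implies $\mathrm{up}(x)\subseteq O_s$.

Given a sample, choose an uncovered negative example $x$. For each negative example $y$ in turn, replace $x$ by $x\wedge y$ if a query shows that this point is negative. Then add $\mathrm{up}(x)$ to the hypothesized negative region.

The final $x$ lies in some $O_s$, and hence so did all its earlier values. Every sample point in $O_s$ was therefore absorbed and is now covered. After at most $m$ rounds, all negative examples are covered. Predict 1 on the bounding box of the positive examples and "?" on what remains.

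This hypothesis is consistent with the sample. Its two regions come from classes of VC-dimension $O(dm\log 2m)$, so a polynomial sample suffices [2]. □

### 3.2 A General Technique for Exposing a Face

From now on $\mathcal C$ is the class of halfspaces. For $z\in K$, the smallest face of $K$ containing $z$ is

$$F(z)=\{u\in K: z-\alpha u\in K\text{ for some }\alpha>0\}.$$

It is generated by the $v_i$ that it contains. If a sum of two vectors of $K$ lies in $F(z)$, then both vectors do.

Draw a *pool* of $M$ further points from $D$, independently of $S$. Their labels will not be used.

**Definition 3** *Let $L(z)$ be the linear span of $z$ and of all vectors $u=\pm\hat x$, with $x$ in the pool, that satisfy $u\in K+\mathbb Rz$. A vector $z\in K$ is* exposed *if $F(z)\subseteq L(z)$.*

For $z\in K$, the condition $u\in K+\mathbb Rz$ says that a small step from $z$ in direction $u$ stays in $K$.

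**Lemma 3** *For every fixed $z\in\mathbb R^{d+1}$,*

$$\Pr[z\in K\text{ and }z\text{ is not exposed}]\le\frac{m(d+1)}{M+1}.$$

**Proof:** Fix $i$, and condition on all $v_j$ with $j\neq i$. This fixes the set

$$T_i=\mathrm{cone}\{v_j:j\ne i\}+\mathbb Rz\ \subseteq\ K+\mathbb Rz.$$

Let $u_1,\dots,u_M$ be the signed vectors of the pool under the true halfspace $c$. The entries of the list $v_i,u_1,\dots,u_M$ are independent and identically distributed.

Call an entry *isolated* if it lies in $-T_i$ but is not in the span of the other entries that lie in $-T_i$. The isolated entries are linearly independent, so there are at most $d+1$ of them. By symmetry, $v_i$ is isolated with probability at most $(d+1)/(M+1)$. By a union bound, it suffices to show that $z\in K$ is exposed whenever no $v_i$ is isolated in its own list.

Let $v_i\in F(z)$. Then $z=\sum_j\lambda_jv_j$ with all $\lambda_j\ge0$ and $\lambda_i>0$. Consequently

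$$-v_i=\frac1{\lambda_i}\Big(\sum_{j\ne i}\lambda_jv_j-z\Big)\in T_i.$$

Since $v_i$ is not isolated, it is a linear combination of vectors $u_k$ with $-u_k\in T_i$. Each such $u_k$ belongs to $L(z)$. Thus $L(z)$ contains every generator of $F(z)$. □

### 3.3 Learning a Teacher of Halfspaces

#### 3.3.1 Finding an Evidence Point in an Exposed Face

By Cramer's rule, $K=\{u:\langle a,u\rangle\ge0\text{ for all }a\in\mathcal A\}$ for some finite set $\mathcal A$ of integer vectors with entries of magnitude at most $H=(dB)^d$. Equations are represented by pairs of inequalities. The learner does not know $\mathcal A$, which may be exponentially large. Put $G=(d+1)BH+1$, so that $|\langle a,\hat x\rangle|<G$ for all $a\in\mathcal A$ and $x\in X$.

Throughout this subsection, $z\in K$ is the signed vector of a known, classified point of $X$.

**Lemma 4** *One membership query decides whether a given rational vector $u$ lies in $K$. If $u=\pm\hat x$ with $x\in X$, then $u\in K+\mathbb Rz$ if and only if $u+Gz\in K$.*

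**Proof:** If the last coordinate of $u$ is nonzero, rescale and apply Lemma 1. Otherwise scale $u$ to an integer vector and test $Gu+z$, whose last coordinate is $\pm1$. If $u\in K$, then $Gu+z\in K$. If $u\notin K$, then $\langle a,u\rangle\le-1$ for some $a\in\mathcal A$, and so $\langle a,Gu+z\rangle<0$.

For the second statement, suppose $u\in K+\mathbb Rz$ and let $a\in\mathcal A$. If $\langle a,z\rangle=0$, then $\langle a,u\rangle\ge0$. Otherwise $\langle a,z\rangle\ge1$, while $\langle a,u\rangle>-G$. In both cases $\langle a,u+Gz\rangle\ge0$. The converse is immediate. □

Thus $2M$ queries determine $L(z)$. They also supply a basis $w_1=z,w_2,\dots,w_r$ of $L(z)$ consisting of integer vectors *in $K$*, chosen from $z$ and the vectors $u+Gz$ that pass the test.

**Lemma 5** *There is a deterministic polynomial-time procedure* FindRay *with the following behavior. Given such a basis and a rational vector $h$ with $\langle h,z\rangle<0$, it uses membership queries to find $p\in K$ with $\langle h,p\rangle<0$. If $z$ is exposed, then $p$ is a positive multiple of some $v_i$.*

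**Proof:** Use the basis to identify $L(z)$ with $\mathbb R^r$, and restrict the functional $h$ accordingly. Then $z=e_1$, and $K\cap L(z)$ becomes

$$C=\{\xi:\langle b,\xi\rangle\ge0\text{ for every row }b\},$$

where the *rows* are the nonzero vectors $(\langle a,w_1\rangle,\dots,\langle a,w_r\rangle)$ for $a\in\mathcal A$. Since each $w_j$ is in $K$, the rows are nonnegative. Scale each row so that its entries sum to 1. All rows have polynomial bit length. We need two operations.

*Exit times.* For $p\in C$, let $t(p,u)=\sup\{t\ge0:p+tu\in C\}$. This is either infinite or equal to $\langle b,p\rangle/|\langle b,u\rangle|$ for some row $b$. A rational number with a known bound on its bit length can be found exactly, in polynomial time, by bisection and continued fractions [21]. So Lemma 4 lets us compute $t(p,u)$, with one query beyond the bound detecting the infinite case. In the same way we can compute

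$$g(\xi)=\max\{t:\xi-t(1,\dots,1)\in C\}=\min_b\,\langle b,\xi\rangle .$$

*Blocking rows.* If $t(p,u)=0$, some row satisfies $\langle b,p\rangle=0$ and $\langle b,u\rangle<0$. One such row is the row $b^*$ whose tuple

$$(\langle b,p\rangle,\ \langle b,u\rangle,\ b_1,\dots,b_r)$$

is lexicographically least. For a known polynomial bound $\nu$, the entries of these tuples have magnitude at most $2^\nu$, and unequal entries differ by at least $2^{-\nu}$. Put $\gamma=2^{-2\nu-4}$ and

$$\xi=p+\gamma u+\gamma^2e_1+\dots+\gamma^{r+1}e_r .$$

When two rows are compared at $\xi$, or at $\xi+\gamma^{r+2}e_j$, the first difference between their tuples outweighs all later terms. So $b^*$ attains the minimum defining $g$ at all these points, and we can compute

$$b^*_j=\big(g(\xi+\gamma^{r+2}e_j)-g(\xi)\big)/\gamma^{r+2}.$$

The procedure is shown in Figure 1.

```
FindRay(z, h)

1. p := z;  E := empty set.
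2. Repeat r - 1 times:
   (a) By Gaussian elimination, find u ≠ 0 orthogonal to h
       and to every row in E.
   (b) If t(p,-u) < t(p,u), then u := -u.
   (c) p := p + t(p,u) u.
   (d) Add to E a row b with <b,p> = 0 and <b,u> < 0.
3. Return p.
```

Figure 1: Walking to an extreme ray without leaving the face of $z$.

Step (a) imposes at most $r-1$ equations, so $u$ exists. The cone $C$ contains no line, so the smaller of the two exit times is finite. The value $\langle h,p\rangle$ never changes, and every row in $E$ continues to vanish at $p$. Each new row is independent of the earlier ones, because they vanish on $u$ and it does not.

Next, $p$ stays in $F(z)$. If step (c) moves $p$ at all, then by step (b) both exit times are positive. The old point is then interior to a segment in $K$ that ends at the new point, so the new point is also in $F(z)$.

At the end, $p\neq0$ satisfies $r-1$ independent rows with equality, so it spans an extreme ray of $K\cap L(z)$. Suppose $z$ is exposed and $p=p'+p''$ with $p',p''\in K$. Then $p',p''\in F(z)\subseteq L(z)$, so both are multiples of $p$. Hence $p$ spans an extreme ray of $K$, and every such ray contains some $v_i$.

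Finally, the numbers stay short. Each $u$ is computed, up to sign, from $h$ and the rows alone. Step (c) applies the linear map $p\mapsto p-u\,\langle b,p\rangle/\langle b,u\rangle$, whose entries have polynomial bit length independently of $p$. Fewer than $r\le d+1$ such maps are composed. □

#### 3.3.2 The Full Algorithm

The algorithm in Figure 2 tries to write each classified example as a combination of evidence points. We identify labeled examples with their signed vectors.

```
LearnTeacher(ℓ, M)

1. Draw labeled examples x_1, ..., x_ℓ and a pool of M more points.
2. For each j, set V_j := empty set. If x_j is not labeled "?":
   (a) Let z be its signed vector. Find a basis of L(z) in K.
   (b) While z is not in cone(V_j) and |V_j| < m:
        i. By linear programming, find h with <h,z> < 0
           and <h,v> ≥ 0 for all v in V_j.
       ii. p := FindRay(z, h).
      iii. If p is a positive multiple of (x,1) or of -(x,1)
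           for some x in X, add that vector to V_j.
           Otherwise leave the loop.
3. Return S' := V_1 ∪ ... ∪ V_ℓ and the hypothesis Teach_{S'}.
```

Figure 2: Learning a randomly trained teacher of halfspaces.

**Theorem 6** *For every $D$ and $c$,* LearnTeacher *runs in time polynomial in $d$, $m$, $\log B$, $\ell$ and $M$, and its output has the following properties.*

1. *Whenever $\mathrm{Teach}_{S'}$ classifies an instance, the teacher classifies it in the same way.*
2. *We have $\mathrm{err}(\mathrm{Teach}_{S'})\le\mathrm{err}(\mathrm{Teach}_{S\cap S'})$ and*
$$\mathbf E\big[\mathrm{err}(\mathrm{Teach}_{S\cap S'})\big]\le\frac m{\ell+1}+\frac{m(d+1)}{M+1}.$$
3. *With probability at least $1-\ell m(d+1)/(M+1)$, we have $S'\subseteq S$.*

**Proof:** Each $V_j$ consists of signed vectors of grid points, so each $h$ can be chosen with polynomial bit length. The time bound follows from Lemmas 4 and 5. By Lemma 1, the hypothesis can be evaluated by linear programming.

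Every vector returned by FindRay lies in $K$. Therefore

$$\mathrm{cone}(S\cap S')\subseteq\mathrm{cone}(S')\subseteq K.$$

This proves (1) and the first inequality in (2).

Call $x_j$ *bad* if it is classified and its signed vector is not exposed. The teacher's classifications agree with $c$, so that vector is determined by $x_j$ and $c$. Since $x_j$ is independent of $S$ and the pool, Lemma 3 shows that $x_j$ is bad with probability at most $m(d+1)/(M+1)$.

Suppose $x_j$ is classified and not bad. By Lemma 5, each pass through step 2(b) adds an evidence vector to $V_j$. This vector is new, since $h$ is negative on it. As $z\in\mathrm{cone}(S)$, the loop ends with $V_j\subseteq S$ and $z\in\mathrm{cone}(V_j)$. A union bound over $j$ gives (3).

For the expectation in (2), draw a test point $x_0$ and imagine computing $V_0$ by the same deterministic rule. Call $j\in\{0,\dots,\ell\}$ *special* if $V_j$ contains an evidence vector that appears in no other $V_{j'}$. At most $m$ indices are special. Given $S$ and the pool, the sets $V_0,\dots,V_\ell$ are independent and identically distributed. So index 0 is special with probability at most $m/(\ell+1)$.

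If the teacher labels $x_0$ with "?", then so does $\mathrm{Teach}_{S\cap S'}$. If $x_0$ is classified and not bad, and index 0 is not special, then $V_0\subseteq S\cap S'$ and the two functions again agree. This proves (2). □

**Corollary 7** *A randomly trained teacher of halfspaces is learnable in time polynomial in $d$, $m$, $\log B$, $1/\epsilon$ and $1/\delta$. With probability at least $1-\delta$, the learner outputs a subset $S'$ of the teacher's evidence with $\mathrm{err}(\mathrm{Teach}_{S'})\le\epsilon$.*

**Proof:** Take $\ell=\lceil4m/(\epsilon\delta)\rceil$ and $M=\lceil2\ell m(d+1)/\delta\rceil$. The inclusion $S'\subseteq S$ fails with probability at most $\delta/2$. The expected error is at most $\epsilon\delta/4+\delta/(2\ell)\le\epsilon\delta/2$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $\delta/2$. □

Taking $c\equiv1$ shows that the convex hull of $m$ independent draws from any distribution on $X$ is learnable under that distribution, in polynomial time, with membership queries.

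The two distributions need not match exactly. Suppose the evidence points are drawn independently from distributions $D_1,\dots,D_m$ with $D_i(x)\le\rho D(x)$ for all $x$. In Lemma 3, condition on everything except the $i$th evidence point. The probability that it is isolated is at most $\rho$ times what it would be under $D$. So Corollary 7 continues to hold with a pool $\rho$ times as large.

## 4 Negative Results

With $M$ examples in all, Theorem 6 recovers enough evidence to reach expected error $O(md/M)$. We first show that this rate is optimal, even with unlimited computation and a number of queries exponential in $\log B$. The bound concerns recovery of the evidence, and makes no claim about other kinds of hypotheses.

**Theorem 8** *Let $d\ge30$, $m\ge d$, $M\ge md$ and $B\ge9m^2+M+2q$. Suppose a learner draws $M$ examples, asks at most $q$ queries, and outputs a list $S'$ of at most $q$ examples. Then for $c\equiv1$ and some distribution $D$,*

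$$\mathbf E\big[\mathrm{err}(\mathrm{Teach}_{S\cap S'})\big]\ge\frac{md}{25600\,M}.$$

**Proof:** Put $T=2m+1$, $p=d/(10m)$ and $J=\lceil Md/m\rceil$, so that $d^2\le J\le2Md/m$. Write points as $(y,w)$, where $y$ has two coordinates. Let $a_t=((t,t^2),0)$ for $0\le t\le T$, and let $o=(T,0)$. Choose $w_1,\dots,w_J$ independently and uniformly from $\{-B,\dots,B\}^{d-2}$. A draw from $D$ is

- $a_0$ or $a_T$, with probability $1/8$ each;
- a *spike* $(o,\pm w_j)$, with uniformly random sign and index, with probability $p$;
- uniform on $a_1,\dots,a_{2m}$ otherwise.

It suffices to prove the bound on average over the $w_j$.

For two positions $i<i'$ in the evidence, let $\mathcal E_{ii'}$ be the event that they hold spikes with a common index $j$ and opposite signs, and that the following conditions also hold.

1. The other $m-2$ evidence points include $a_0$ and $a_T$.
2. They include at most $d-4$ spikes.
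3. The indices of those spikes differ from one another and from $j$.
4. None of the learner's examples is a spike of index $j$.

The opposite pair occurs with probability $p^2/(2J)$. Given that it does, the four conditions fail with probabilities at most

$$2(7/8)^{m-2}<\tfrac1{20},\qquad \frac{mp}{d-3}\le\tfrac19,\qquad \frac{(mp)^2/2+mp}{J}<\tfrac1{100},\qquad\frac{Mp}J\le\tfrac1{10}.$$

These sum to less than $1/2$. The events $\mathcal E_{ii'}$ are disjoint, so their union $\mathcal E$ has probability at least

$$\binom m2\frac{p^2}{4J}\ge\frac{d^2}{1600J}\ge\frac{md}{3200M}.$$

Fix the types, indices and signs of all draws so that $\mathcal E$ holds. The vectors $w_1,\dots,w_J$ are still independent and uniform. A uniform grid point lies in a given proper subspace with probability at most $1/(2B+1)$. Hence the vectors whose indices occur in the evidence are linearly independent, except with probability at most $d/(2B+1)$.

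Let $U$ be the span of those vectors other than $w_j$, so that $\dim U\le d-4$. Consider a second teacher whose evidence has $(o,0)$ in place of the two opposite spikes. The teachers agree on a point $(y,w)$ unless $w_j\in U+\mathbb Rw$. Indeed, outside that case, any convex combination of the evidence that equals $(y,w)$ gives the two opposite spikes equal weight.

The learner's run with the second teacher is independent of $w_j$. It involves at most $M+2q$ examples, queries and outputs, and for each of them $U+\mathbb Rw$ is a proper subspace. So, with probability at least

$$1-\frac{d+M+2q}{2B+1}\ge\frac12,$$

the linear independence holds, the two runs coincide, and $S'$ contains neither of the opposite spikes.

In that case, the part of $\mathrm{conv}(S\cap S')$ with $w=0$ is the hull of some points $a_t\in S$. These lie on a parabola, so the hull contains no $a_t$ outside $S$. But $\mathrm{conv}(S)$ contains the triangle with corners $a_0$, $a_T$ and $(o,0)$, and therefore contains every $a_t$. The points $a_t\notin S$ have total probability at least $1/4$. The expected error is thus at least $\Pr[\mathcal E]/8$. □

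Our algorithm queries fractional points even when $D$ is supported on $\{0,1\}^d$. We now show that this cannot be avoided. The idea is to encode a circuit in a public set of points, and to hide its key in their true labels. The teacher sees those labels, while the learner sees only "?".

If one-way functions exist, there is a pseudorandom family $\varphi_\kappa:\{0,1\}^n\to\{0,1\}$ with keys $\kappa\in\{0,1\}^n$ [9, 12]. That is, $\varphi_\kappa(x)$ is computable in polynomial time, and for random $\kappa$ no polynomial-time oracle algorithm distinguishes $\varphi_\kappa$ from a random function with non-negligible advantage. Take a polynomial-size circuit of binary gates for $(x,\kappa)\mapsto\varphi_\kappa(x)$.

We describe the circuit by linear equations in $N$ nonnegative variables. One variable is called $y_0$. Each wire $a$ has two variables, with $a+\bar a=y_0$. A gate with inputs $a,b$ and output $g$ has four more variables $g_{st}$, with

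$$g_{00}+g_{01}+g_{10}+g_{11}=y_0,\qquad a=g_{10}+g_{11},\qquad b=g_{01}+g_{11},\qquad g=\sum_{(s,t)\text{ accepted}}g_{st}.$$

A final equation sets the output wire equal to $y_0$. For each key wire $a$, call $a$ *frozen* if its key bit is 0, and call $\bar a$ frozen otherwise. Induction over the gates gives the following property.

$(*)$ For $x\in\{0,1\}^n$, there is a solution with $y_0=1$, input wires $x$ and frozen variables 0 if and only if $\varphi_\kappa(x)=1$.

Next we define $2N+1$ boolean *templates*: $P_y$ and $Q_y$ for each variable $y$, and one more, $P_*$. They have $n$ *visible* coordinates, the $i$th of which is 1 only in $P_y$ for the $i$th input wire $y$. They also have the following *hidden* coordinates:

- for each variable $y$, one that is 1 exactly in $P_y$ and $Q_y$;
- for each equation, one that is 1 exactly in the $P_y$ with $y$ on its left side and the $Q_y$ with $y$ on its right side;
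- one that is 1 exactly in $P_*$ and $Q_{y_0}$.

The templates do not depend on $\kappa$. Label $P_*$ positive and every $Q_y$ negative. Label $P_y$ negative if $y$ is frozen and positive otherwise. Finally, label every *test point* $(x,0)$, for $x\in\{0,1\}^n$, positive.

**Claim 9** *Consider a nonnegative combination of the signed vectors of these examples. Let the weights of $P_y$, $Q_y$ and $P_*$ be $\alpha_y$, $\beta_y$ and $\alpha_*$, and let the test points have total weight $\mu$.*

1. *If the hidden coordinates of the combination vanish, then $\alpha_y=\beta_y$ for every $y$. These values solve the equations, with $y_0=\alpha_*$ and all frozen variables 0. The last coordinate is $\alpha_*+\mu$.*
2. *If all coordinates of the combination lie in $[-1,1]$, then the templates have total weight at most $W=(2N+1)(N+8)$.*

**Proof:** Let $\sigma_y=-1$ if $y$ is frozen and $\sigma_y=1$ otherwise. The hidden coordinate for $y$ is $\sigma_y\alpha_y-\beta_y$. The last coordinate is $\alpha_*+\mu+\sum_y(\sigma_y\alpha_y-\beta_y)$. If the coordinate for $y$ vanishes, then $\alpha_y=\beta_y$, and both are 0 when $y$ is frozen. The other hidden coordinates then give the rest of (1).

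For (2), the last coordinate gives $\alpha_*\le N+1$, and hence $\beta_{y_0}\le N+2$. Every other variable is one of at most four terms on the left of an equation whose right side is $y_0$. Since $\sigma_y\alpha_y\ge\beta_y-1$ for every $y$, the coordinate for that equation gives $\beta_y\le N+7$. Thus every template has weight at most $N+8$. □

**Theorem 10** *If one-way functions exist, no polynomial-time algorithm learns randomly trained teachers of halfspaces over $\{0,1\}^d$ from random examples and membership queries in $\{0,1\}^d$. This holds for $\epsilon=\delta=1/10$, for a known distribution $D$, and for any polynomially evaluatable hypotheses.*

**Proof:** By Claim 9(1), a combination equal to zero has $\alpha_*=\mu=0$. Every variable is at most $y_0$, so all its weights vanish. By Gordan's theorem, some halfspace realizes the labeling above.

Let $k=2nW^2$, and append to each hidden coordinate a *block* of $k$ pairs of new coordinates. Let $d$ be the resulting dimension, and let $c$ be the same halfspace, ignoring the new coordinates.

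Test points have all blocks zero. In a random *copy* of a template, the block of a 0 is all zero, and each pair in the block of a 1 is independently $(0,1)$ or $(1,0)$ with equal probability. The *string* of a block is the vector of its $k$ differences within pairs.

With probability $1/2$, the distribution $D$ produces a uniform test point. Otherwise it produces a random copy of a uniform template. Let $m=8(2N+1)d^2$. We determine the teacher's answers in three steps.

*The evidence surrounds the mean of each template.* By a Chernoff bound, the evidence contains at least $t=d^2$ copies of each template, except with negligible probability. Subtract from $t$ such copies their expected value. The resulting vectors are independent and symmetric about 0. If their convex hull misses 0, some linear functional is positive on all of them.

Condition on these vectors up to sign. By Sauer's lemma, at most $(t+1)^d$ of the $2^t$ choices of signs admit such a functional. So, except with negligible probability, the copies of each template have their expected value in their convex hull. In this expected value, each appended coordinate is half of the corresponding hidden coordinate.

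*A test point $(x,0)$ outside the evidence is labeled 1 if $\varphi_\kappa(x)=1$, and "?" otherwise.* If $\varphi_\kappa(x)=1$, take the solution in $(*)$. Combine the signed expected values with weights $\alpha_y=\beta_y=y$ and $\alpha_*=1$. All hidden and appended coordinates cancel, so $(x,0,1)\in K$.

Conversely, suppose the point is classified. Drop the appended coordinates and apply Claim 9(1). The last coordinate $\alpha_*+\mu$ is nonnegative, so the label is 1 and $\alpha_*+\mu=1$. The input wires lie in $[0,\alpha_*]^n$. Thus $x$ is a convex combination of a point of $[0,1]^n$ and of test points in the evidence, the latter with total weight $\mu$. Since $x$ is a vertex of the cube and is not in the evidence, $\mu=0$. Now $(*)$ gives $\varphi_\kappa(x)=1$.

*Any other fixed boolean point is labeled "?", except with negligible probability.* In every vector of $\pm K$, each appended pair sums to its hidden coordinate. A classified boolean point that is not a test point therefore has a hidden coordinate equal to 1. The string $\eta$ of that block lies in $\{-1,1\}^k$.

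By Claim 9(2), $\eta=\sum_i\lambda_i\eta_i$ with $\sum_i|\lambda_i|\le W$, where the $\eta_i$ are the nonzero strings of the evidence in that block. Taking inner products with $\eta$ shows that $|\langle\eta,\eta_i\rangle|\ge k/W$ for some $i$. For fixed $\eta$, Hoeffding's inequality bounds the probability of this by $2me^{-k/(2W^2)}=2me^{-n}$.

Now suppose a learner exists. Given an oracle $O:\{0,1\}^n\to\{0,1\}$, run the learner for its allotted time on draws from $D$. Label each test point $(x,0)$ with 1 if $O(x)=1$, and label all other examples and queries "?". Then choose a uniform $x$, and predict $O(x)=1$ exactly when the hypothesis gives $(x,0)$ the label 1.

Suppose $O=\varphi_\kappa$. For each fixed $\kappa$, the simulated run is independent of the teacher's evidence, and it involves only polynomially many points. Except with negligible probability, none of its test points is in the evidence, and by the three steps above the real teacher would have given the same answers throughout. A hypothesis of error at most $1/10$ errs on at most $1/5$ of the test points. So the prediction is correct with probability at least $(9/10)(4/5)-o(1)$.

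If $O$ is a random function, the prediction is correct with probability at most $1/2+o(1)$. This contradicts pseudorandomness. □

Corollary 7 applies to the teachers just constructed. With the same examples, and queries at rational points, they are learnable in polynomial time.
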